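# Restricted Isometry of the Residual of Gaussian Low-rank Approximations

Claude

*Autonomous unpublished manuscript*

## Notations

A *test matrix* has independent $\mathcal N(0,1)$ entries, and $g$ denotes a standard Gaussian vector. We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathcal B$ for the Euclidean unit ball, and $\|X\|_{L_s}=(\mathbb E|X|^s)^{1/s}$. The letters $c,C,p_0$ denote positive universal constants that may change from line to line, and $a\lesssim b$ means $a\le Cb$.

For a bounded set $T$ and $s\ge1$, let
$$w(T)=\mathbb E\sup_{x\in T}\langle g,x\rangle,\qquad \mathrm{rad}(T)=\sup_{x\in T}\|x\|,\qquad w_s(T)=w(T)+\sqrt s\,\mathrm{rad}(T).$$
Orthogonal projections do not increase $w_s$, and $w_s(T\cup T')\lesssim w_s(T)+w_s(T')$. For symmetric $B$, the Hanson–Wright inequality [13] reads
$$\|g^\top Bg-\operatorname{tr}B\|_{L_s}\lesssim\sqrt s\,\|B\|_F+s\|B\|.\tag{1}$$

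## Problem statement

Let $A\in\mathbb R^{n\times d}$ have singular values $\sigma_1\ge\dots\ge\sigma_r>0$, and let $S\in\mathbb R^{d\times m}$ be a test matrix with $1\le m<r$. Let $P_{AS}$ be the orthogonal projector onto the range of $AS$. For $\mathcal C\subset\mathbb R^d$, set
$$f(A,S)=(I-P_{AS})A,\qquad \sigma_{\mathcal C}=\sup_{x\in\mathcal C}\|f(A,S)x\|,\qquad \underline\sigma_{\mathcal C}=\inf_{x\in\mathcal C}\|f(A,S)x\|.$$
Lacotte [10] bounds $\sigma_{\mathcal C}$ from above, up to constants. We ask about the rest of $\mathcal C$. *Does a deterministic seminorm predict $\|f(A,S)x\|$ at all points of $\mathcal C$ simultaneously, and how large may $\mathcal C$ be?*

**Example 1.** In the regression problem of [10], one observes $Ax^*$ with $\mathcal N(0,\sigma^2I)$ noise and projects the observations onto the range of $AS$. Given $S$, the risk is $m\sigma^2+\|f(A,S)x^*\|^2$. The number $\sigma_{\mathcal C}$ gives the worst risk over $\mathcal C$. Our question concerns the entire risk function. $\square$

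Define $\lambda>0$, a matrix $K$ and a number $p$ by
$$\sum_{j}\frac{\sigma_j^2}{\sigma_j^2+\lambda}=m,\qquad K=A^\top A(A^\top A+\lambda I)^{-1},\qquad p=\operatorname{tr}K(I-K).$$
The candidate is the ridge seminorm
$$\|x\|_\lambda^2=\lambda\,x^\top Kx=\min_y\ \|A(x-y)\|^2+\lambda\|y\|^2 .$$
We call $p$ the *effective oversampling*. If $k<m$ singular values tend to infinity and the others are equal, as in the extremal matrices of [14], then $p\to(m-k)\frac{r-m}{r-k}$. For large $r$ this is the usual oversampling $m-k$. In general, $p$ can be far smaller than $m$. For instance, $p\asymp\tau$ when $\sigma_j^2=e^{-j/\tau}$ and $1\le\tau\le m\le r/2$.

We show that the squared residual deviates from $\|x\|_\lambda^2$ like an empirical variance computed from $p$ Gaussian samples. Theorem 1 holds for every $A$ and $m$ such that $p$ exceeds a universal constant. It implies that, with high probability,
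$$\|f(A,S)x\|=(1\pm\varepsilon)\|x\|_\lambda\quad\text{for all }x\in\mathcal C,$$
provided that $\varepsilon\le1$, $\mathcal C\subset\{x^\top Kx=1\}$ and $1+w(K\mathcal C)^2\le c\varepsilon^2p$. Theorem 2 shows that, as $p\to\infty$, the fluctuations along finitely many directions are Gaussian with an exact variance. It also shows that the deviation bound has the right order on every subspace of the row space whose dimension is large and at most $p$.

The prediction itself is known. Dereziński, Liang, Liao and Mahoney [4] justify it in expectation for sub-Gaussian sketches, when the stable rank of $A$ exceeds $m$ by a fixed factor. Dimension-free deterministic equivalents [3, 11] (see also [2]) allow much more general distributions. They treat a fixed test vector or matrix, with errors that depend on the regularization or on further spectral parameters. Anisotropic local laws [9] assume comparable dimensions, and [6, 7, 14] study norms of the residual. To our knowledge, no earlier result is uniform over general sets, or covers all spectra with an error governed by $p$ alone. Our results are for Gaussian test matrices only.

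## Analysis

Write $A=UDV^\top$ with $D=\mathrm{diag}(\sigma_1,\dots,\sigma_r)$. As in [10], $G=V^\top S$ is a test matrix. With $Q=D^2(D^2+\lambda I)^{-1}$, we have $K=VQV^\top$.

We will need to vary $Q$. So let $Q$ be any symmetric $N\times N$ matrix with $0\prec Q\prec I$. Let $G$ be an $N\times m$ test matrix with rows $g_i^\top$, and let $\Pi$ be the projector onto its range. Set
$$H=Q(I-Q)^{-1},\qquad\Theta=Q(I-Q),\qquad p=\operatorname{tr}\Theta,\qquad M=G^\top HG,$$
and let $P$ be the projector onto the range of $H^{1/2}G$. By rotational invariance, we take $Q,H,\Theta$ diagonal when convenient, with entries $q_i,h_i,\theta_i$. For an index set $J$, we then put $M_J=\sum_{i\notin J}h_ig_ig_i^\top$ and $\Gamma_J=G_JM_J^{-1}G_J^\top$, where $G_J$ consists of the rows in $J$.

The first step expresses the deviation as a single inverse matrix. For two projectors, inverses of this kind are classical [1].

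**Lemma 1.** *The matrix $\Pi+Q-I$ is almost surely invertible. Its inverse $Z$ satisfies*
$$P=Q+\Theta^{1/2}Z\Theta^{1/2},\tag{2}$$
$$\|\Theta^{1/2}Zb\|^2=\|b\|^2+b^\top(I-2Q)Zb\quad\text{for all }b,\tag{3}$$
$$Z_{JJ}=(\Gamma_J-I)(I-Q_{JJ}Z_{JJ}),\tag{4}$$
*where (4) assumes that $Q$ is diagonal and $M_J$ is invertible.*

*Proof.* The equation $(\Pi+Q-I)z=b$ is equivalent to
$$u:=b+(I-Q)z\in\operatorname{range}G,\qquad v:=b-Qz\in\ker G^\top,\tag{5}$$
because $u-v=z$. Writing $u=Gy$, the second condition becomes $My=G^\top(I-Q)^{-1}b$. Hence
$$Z=(I-Q)^{-1}GM^{-1}G^\top(I-Q)^{-1}-(I-Q)^{-1},$$
which is (2). Identity (3) says that $\langle u,v\rangle=0$. If $b$ is supported on $J$, then $v_i=-h_iu_i$ for $i\notin J$. Thus $G_J^\top v_J=M_Jy$ and $u_J=\Gamma_Jv_J$, which is (4). $\square$

In the original problem, $D(I-Q)D=\lambda Q$ and $\Theta^{1/2}D=\sqrt\lambda\,Q$. Therefore
$$\langle f(A,S)x,f(A,S)y\rangle-\lambda x^\top Ky=-\lambda\,(V^\top Kx)^\top Z\,(V^\top Ky).\tag{6}$$
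Since $0\preceq P\preceq I$, identity (2) also gives
$$-(I-Q)^{-1}\preceq Z\preceq Q^{-1},\qquad\|\Theta^{1/2}Z\Theta^{1/2}\|\le1.\tag{7}$$
The substitution $(Q,\Pi,m)\mapsto(I-Q,I-\Pi,N-m)$ preserves $p$ and changes $Z$ into $-Z$. We refer to it as *duality*.

**Lemma 2.** *Let $0\preceq Q\prec I$, $p\ge p_0$ and $m\le\operatorname{tr}Q+p/4$. For $1\le s\le cp$,*
$$\|\operatorname{tr}M^{-1}\|_{L_s}\lesssim1,\qquad\big\|\,\|M^{-1}\|\,\big\|_{L_s}\lesssim1/p.$$

*Proof.* We prove the first bound under the weaker assumption $m\le\operatorname{tr}Q+p/2$.

Make each index with $h_i\ge1/4$ a group by itself. Collect the other indices greedily into groups of total weight $\sum h_i\in[1/4,1/2)$, discarding a remainder of weight less than $1/4$. Let $\eta_1,\dots,\eta_k\ge1/4$ be the weights of all the groups. Since $q_i+\theta_i\le\min(1,2h_i)$, we have $k\ge\operatorname{tr}Q+p-1/2$, so $k-m\ge p/3$. Moreover,
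$$\sum_{a}\eta_a^{-1}\le\sum_{h_i\ge1/4}h_i^{-1}+16\sum_{h_i<1/4}h_i\le25p.$$

Pick one index $i_a$ from each group, with probabilities $h_i/\eta_a$. Then $M$ dominates the average of $\sum_a\eta_ag_{i_a}g_{i_a}^\top$ over these choices. The map $M\mapsto((M^{-1})_{11})^s$ is convex and decreasing. By Jensen's inequality, we may therefore replace $M$ by $X^\top\eta X$, where $X$ is a $k\times m$ test matrix and $\eta=\mathrm{diag}(\eta_a)$.

The Gauss–Markov theorem gives $((X^\top\eta X)^{-1})_{11}\le\xi^\top\eta^{-1}\xi$, where $\xi^\top$ is the first row of $X^\dagger$. The direction of $\xi$ is uniform and independent of its length, and $\|\xi\|^{-2}\sim\chi^2_{k-m+1}$. Using $\|1/\chi^2_\ell\|_{L_s}\lesssim1/\ell$ for $s\le\ell/4$, and then (1), we get
$$\|(M^{-1})_{11}\|_{L_s}\lesssim\frac1p\cdot\frac{\|g^\top\eta^{-1}g\|_{L_s}}{k}\lesssim\frac1k.$$
Summing over the $m\le k$ diagonal entries proves the first bound.

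For the second bound, append $2\ell$ independent columns to $G$, where $\ell=\lfloor p/8\rfloor$. Call the enlarged Gram matrix $\widetilde M$, and put $B=\widetilde M^{-1/2}$. Then $M^{-1}$ is a Schur complement of $\widetilde M^{-1}$. The law of $\widetilde M$ is orthogonally invariant, so $\|M^{-1}\|$ has the law of $\|f(B,S')\|^2$, where $S'$ is an independent test matrix with $2\ell$ columns.

By [7, Theorem 9.1],
$$\|f(B,S')\|\le\|\Sigma\|+\|\Sigma\Omega_2\|\,\|\Omega_1^\dagger\|.$$
Here $\Sigma$ is diagonal and contains all but the $\ell$ largest singular values of $B$. The matrices $\Omega_1\in\mathbb R^{\ell\times2\ell}$ and $\Omega_2$ are independent test matrices. Condition on $B$. We have $\|\Sigma\|\le\|B\|_F/\sqrt\ell$, so Chevet's inequality and Gaussian concentration give $\|\,\|\Sigma\Omega_2\|\,\|_{L_{2s}}\lesssim\|B\|_F$. Also, $\mathbb P(\|\Omega_1^\dagger\|\ge Ct/\sqrt\ell)\le t^{-\ell}$ for $t\ge1$ [7, Proposition 10.4]. Hence $\|\,\|M^{-1}\|\,\|_{L_s}\lesssim\|\operatorname{tr}\widetilde M^{-1}\|_{L_s}/\ell\lesssim1/p$. $\square$

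**From now on, $\operatorname{tr}Q=m$ and $p\ge p_0$.** Lemma 2 then applies to $M_J$ whenever $|J|\le p/5$. The matrix $M_J^{-1}-M^{-1}$ has rank at most $|J|$ and lies between $0$ and $M_J^{-1}$. Consequently,
$$0\le\operatorname{tr}M_J^{-1}-\operatorname{tr}M^{-1}\le|J|\,\|M_J^{-1}\|,\qquad0\le\operatorname{tr}M_J^{-2}-\operatorname{tr}M^{-2}\le2|J|\,\|M_J^{-1}\|^2.\tag{8}$$
For diagonal $Q$, we abbreviate $M_i=M_{\{i\}}$ and set
$$\gamma=\operatorname{tr}M^{-1},\qquad\gamma_i=g_i^\top M_i^{-1}g_i,\qquad\omega_i=1-q_i+q_i\gamma_i,\qquad\pi_i=\theta_i/p.$$
By (4), by (2) and by $\operatorname{tr}P=\operatorname{tr}Q$,
$$Z_{ii}=\frac{\gamma_i-1}{\omega_i},\qquad\sum_i\pi_iZ_{ii}=0.\tag{9}$$
We solve this leave-one-out equation in the manner usual for local laws [9]. Duality supplies the lower bounds on the denominators.

**Lemma 3.** *Let $Q$ be diagonal and $1\le s\le cp$. Then $\|\omega_i^{\pm1}\|_{L_s}\lesssim1$ and*
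$$\|\gamma_i-1\|_{L_s}+\|Z_{ii}\|_{L_s}\lesssim\sqrt{s/p}.$$

*Proof.* Apply (1) conditionally on $M_i$, using $\|M_i^{-1}\|_F^2\le\|M_i^{-1}\|\operatorname{tr}M_i^{-1}$. With Lemma 2 and (8), this gives $\|\gamma_i\|_{L_s}\lesssim1$ and $\|\gamma_i-\gamma\|_{L_s}\lesssim\sqrt{s/p}$.

The first formula in (9) shows that duality changes $\gamma_i$ into $1/\gamma_i$. So $\|1/\gamma_i\|_{L_s}\lesssim1$ as well. The bounds on $\omega_i^{\pm1}$ follow, because $\omega_i$ lies between $1$ and $\gamma_i$.

By (9), $(\gamma-1)\sum_i\pi_i/\omega_i=\sum_i\pi_i(\gamma-\gamma_i)/\omega_i$. Jensen's inequality then gives
$$|\gamma-1|\le\Big(\sum_i\pi_i\omega_i\Big)\sum_i\pi_i\frac{|\gamma-\gamma_i|}{\omega_i}.$$
Hölder's and Minkowski's inequalities yield $\|\gamma-1\|_{L_s}\lesssim\sqrt{s/p}$, and the claims follow. $\square$

**Lemma 4.** *With probability at least $1-Ce^{-cp}$, we have $\|Z\|\lesssim N/p$.*

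*Proof.* Let $t=c_1p/N$ with $c_1\le1/5$. Suppose that $(\Pi+Q-I)z=\tau z$ with $z\ne0$ and $0<\tau\le t$. Then $u=\Pi z=(I-Q+\tau I)z$ is nonzero and orthogonal to $z-u=(Q-\tau I)z$. That is,
$$\sum_i\frac{q_i-\tau}{1-q_i+\tau}\,u_i^2=0.$$
Let $Q'=(Q-tI)_+$ and $H'=Q'(I-Q')^{-1}$. The $i$-th coefficient above is at least $h_i'-2t$. Since $u\in\operatorname{range}G$, it follows that $\lambda_{\min}(G^\top H'G)\le2t\|G\|^2$.

Passing from $Q$ to $Q'$ changes $\operatorname{tr}Q$ and $p$ by at most $p/5$, so Lemma 2 applies to $Q'$. With probability at least $1-Ce^{-cp}$, we thus have $\lambda_{\min}(G^\top H'G)\ge cp$ and $\|G\|^2\le9N$. For small $c_1$ this is a contradiction. Eigenvalues in $[-t,0)$ are excluded by duality. $\square$

Next we prove a uniform bound that is not yet small. We compare $Q$ with a matrix that has only two eigenvalues, for which $Z$ has a large symmetry group.

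We use the following form of Chevet's inequality. If $O$ is a uniformly random $k\times k$ orthogonal matrix and $X,Y$ are bounded sets, then
$$\Big\|\sup_{x\in X,\,y\in Y}|y^\top Ox|\Big\|_{L_s}\lesssim\frac{w_s(X)\,\mathrm{rad}(Y)+w_s(Y)\,\mathrm{rad}(X)}{\sqrt k}.\tag{10}$$
For a matrix with independent $\mathcal N(0,1/k)$ entries, this follows from [13, Theorem 8.7.1] and Gaussian concentration. It transfers to $O$, with a factor $3/2$, by [12, Theorem 1].

**Lemma 5.** *For bounded $T,T'\subset\mathbb R^N$, with probability at least $1-Ce^{-cp}$,*
$$\sup_{x\in T,\,y\in T'}|x^\top Zy|\lesssim\frac{w_p(T)\,w_p(T')}{p}.$$

*Proof.* After rescaling and taking a union, we may assume that $T=T'$ and $w_p(T)\lesssim\sqrt p$. We must then bound the supremum by a constant. Take $Q$ diagonal.

*Step 1: enlarging the dimension.* Append $N_1\ge1$ ones and $N_0\ge1$ zeros to the diagonal of $Q$, and increase $m$ by $N_1$. Choose these numbers so that exactly half of the entries exceed $1/2$ and the new dimension exceeds $12p$. Let $G_a,G_1,G_0$ be the corresponding row blocks of the enlarged test matrix.

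Suppose that $b$ is supported on the original coordinates and that $z$ solves (5) in the enlarged problem. Then $u$ vanishes on the block of ones, and $v$ vanishes on the block of zeros. Their restrictions to the original coordinates therefore lie in $G_a(\ker G_1)$ and in its orthogonal complement, respectively. This subspace is distributed as the range of an $N\times m$ test matrix.

If $b=0$, it follows that $z$ vanishes on the original coordinates. It then vanishes everywhere, since $G_1$ has full row rank and $G_a$ is injective on $\ker G_1$. So the enlarged inverse exists, and its original block has the law of $Z$.

Finally, move the appended entries slightly into $(0,1)$, keeping the trace fixed. By continuity of the inverse, it suffices to prove the lemma when $N\ge12p$ and both $J_1=\{i:q_i>1/2\}$ and its complement $J_0$ have $N/2$ elements.

*Step 2: two eigenvalues.* Let $Q_0$ equal $1-\epsilon_1$ on $J_1$ and $\epsilon_0$ on $J_0$, where
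$$\epsilon_1=\frac2N\Big(p+\sum_{J_1}(1-q_i)\Big),\qquad\epsilon_0=\frac2N\Big(p+\sum_{J_0}q_i\Big).$$
Then $\operatorname{tr}Q_0=m$ and $\epsilon_0,\epsilon_1\in[2p/N,6p/N]$, so $Q_0(I-Q_0)\succeq(p/N)I$. Set $Z_0=(\Pi+Q_0-I)^{-1}$.

All singular values of $\Pi-\frac12I$ equal $\frac12$, and $\|Q_0-\frac12I\|\le\frac12-\frac{2p}N$. Hence $\|Z_0\|\le N/p$. By Lemma 3 and Markov's inequality, $\sum_i|(Z_0)_{ii}|\le N$ with probability at least $1-e^{-cp}$. On this event, summing (3) over the coordinate vectors gives $\|Z_0\|_F^2\le2N^2/p$. By (7), the block of $Z_0$ on $J_0$ is $\succeq-2I$ and its block on $J_1$ is $\preceq2I$. So both blocks have nuclear norm at most $3N$.

The law of $Z_0$ is unchanged if we conjugate it by $\mathrm{diag}(O_0,O_1)$, where $O_0,O_1$ are independent uniformly random orthogonal matrices. Fix $Z_0$ in the above event, and let $T_i$ be the projection of $T$ onto the coordinates $J_i$. For any fixed matrix $B$, inequality (10) gives
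$$\|\mathrm{rad}(BO_i^\top T_i)\|_{L_p}\lesssim\frac{\|B\|_F+\sqrt p\,\|B\|}{\sqrt N},\qquad\|w(BO_i^\top T_i)\|_{L_p}\lesssim\frac{\sqrt p\,\|B\|_F}{\sqrt N}.\tag{11}$$
For the second bound, apply (10) with $Y=\{B^\top g\}$ and average over $g$.

If $Y_0$ is a diagonal block of $Z_0$, use the first bound with $B=|Y_0|^{1/2}$. Its right-hand side is $O(1)$, so this block contributes $O(1)$ by Cauchy–Schwarz. If $B$ is the off-diagonal block, then (11) shows that $BO_1^\top T_1$ has radius $O(\sqrt{N/p})$ and width $O(\sqrt N)$. Applying (10) to $O_0$ bounds its contribution by $O(1)$ as well. By Markov's inequality,
$$\sup_{x,y\in T}|x^\top Z_0y|\lesssim1\tag{12}$$
with probability at least $1-Ce^{-cp}$.

*Step 3: returning to $Q$.* Let $\Delta=Q-Q_0$ and $R=\Theta+(p/N)I$, so that $|\Delta|\preceq6R$. We have $w_p(R^{1/2}\mathcal B)\lesssim\sqrt p$. Thus (12), applied to $T\cup R^{1/2}\mathcal B$, also gives $\sup_{x\in T}\|R^{1/2}Z_0x\|\lesssim1$. By (3), (7) and Lemma 4,
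$$\|R^{1/2}ZR^{1/2}\|\le1+2\sqrt{\tfrac pN(1+\|Z\|)}+\tfrac pN\|Z\|\lesssim1.$$
The resolvent identity $Z=Z_0-Z_0\Delta Z_0+Z_0\Delta Z\Delta Z_0$ completes the proof. $\square$

To pass from eigenvectors of $Q$ to arbitrary directions, we modify $Q$ slightly. Given orthonormal $b_1,\dots,b_k$, let $E$ be the projector onto their span. Put $v_i=(I-E)Qb_i$ and
$$Q'=EQE+(I-E)Q(I-E)=Q-\sum_{i}(b_iv_i^\top+v_ib_i^\top).\tag{13}$$
Then $0\prec Q'\prec I$, $\operatorname{tr}Q'=m$ and $p\le\operatorname{tr}Q'(I-Q')\le p+2k$. The span of the $b_i$ is invariant under $Q'$. We write $Z'=(\Pi+Q'-I)^{-1}$.

**Lemma 6.** *For fixed $x,y$ and $1\le s\le cp$, with probability at least $1-Ce^{-s}$,*
$$|x^\top Zy|\lesssim\|x\|\,\|y\|\sqrt{s/p}.$$

*Proof.* By polarization, it suffices to treat $x=y=b$ with $\|b\|=1$. Use (13) with $k=1$. Let $Y$ and $Y'$ be the $2\times2$ matrices of the forms $Z$ and $Z'$ on the pair $(b,v_1)$, and let $F=\begin{pmatrix}0&1\\1&0\end{pmatrix}$.

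The resolvent identity gives $(I-YF)Y'=Y$. Multiplying by the adjugate of $I-YF$ and reading off the first entry, we obtain
$$b^\top Zb=\det(I-YF)\;b^\top Z'b.$$
The determinant is $O(1)$ by Lemma 5. Since $b$ is an eigenvector of $Q'$, Lemma 3 bounds the last factor. $\square$

We now chain, stopping at level $p$ as one does for empirical covariances [5, 8]. Let $T$ be bounded. By the majorizing measure theorem [13, Theorem 8.6.1], there are sets $T_j\subset T$ with $|T_j|\le2^{2^j}$ such that
$$\sup_{x\in T}\sum_{j\ge0}2^{j/2}\|x-x_j\|\lesssim w(T),$$
where $x_j$ is a point of $T_j$ nearest to $x$. Let $j_0$ be the least integer with $2^{j_0}\ge s$. Let $j_1$ be the largest integer for which Lemma 6 allows the parameter $2^{j_1+2}$. Then $2^{j_1}\asymp p$, and $j_0\le j_1$ when $s\le cp$. We decompose
$$x^\top Zx=x_{j_0}^\top Zx_{j_0}+\sum_{j_0<j\le j_1}(x_j-x_{j-1})^\top Z(x_j+x_{j-1})+(x-x_{j_1})^\top Z(x+x_{j_1}).$$

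At level $j$ there are at most $2^{2^{j+1}}$ pairs. Apply Lemma 6 with parameter $2^{j+2}$ and take a union bound. With probability at least $1-Ce^{-s}$, the first term and the sum together are $\lesssim\mathrm{rad}(T)\,w_s(T)/\sqrt p$, uniformly in $x$.

The remainders $x-x_{j_1}$ form a subset of $T-T$, with width at most $2w(T)$ and radius $\lesssim w(T)/\sqrt p$. By Lemma 5, the last term is $\lesssim w(T)\,w_p(T)/p$. Taking $T=V^\top K\mathcal C$ in (6), we have proved the following.

**Theorem 1.** *Let $A$ be any matrix, let $1\le m<r$, and assume that $p\ge p_0$. Let $K\mathcal C$ be bounded and $1\le s\le cp$. With probability at least $1-Ce^{-s}$,*
$$\sup_{x\in\mathcal C}\Big|\,\|f(A,S)x\|^2-\|x\|_\lambda^2\Big|\lesssim\lambda\left(\frac{\mathrm{rad}(K\mathcal C)\,w_s(K\mathcal C)}{\sqrt p}+\frac{w(K\mathcal C)^2}{p}\right).\tag{14}$$
*In particular, suppose that $x^\top Kx=1$ on $\mathcal C$ and that $\varepsilon=(w(K\mathcal C)+\sqrt s)/\sqrt p\le1$. Then, on the same event,*
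$$(1-C\varepsilon)\sqrt\lambda\le\underline\sigma_{\mathcal C}\le\sigma_{\mathcal C}\le(1+C\varepsilon)\sqrt\lambda.$$

The second assertion uses $K^2\preceq K$, which gives $\mathrm{rad}(K\mathcal C)\le1$.

For example, let $\mathcal C$ consist of the $k$-sparse vectors with $x^\top Kx=1$. Then $K\mathcal C$ lies in a union of $\binom dk$ unit balls of dimension at most $k$, so $w(K\mathcal C)^2\lesssim k\log(ed/k)$. Hence, for $\varepsilon\le1$ and with probability at least $1-Ce^{-c\varepsilon^2p}$,
$$\|f(A,S)x\|=(1\pm\varepsilon)\|x\|_\lambda\ \text{ for all $k$-sparse $x$},\qquad\text{once }p\ge C\varepsilon^{-2}k\log(ed/k).$$
No incoherence or randomness of $V$ is needed. Taking $k=1$ treats the $L_1$-ball, which [10] considers for random $V$. For every $V$, if $\log d\le cp$, then with probability at least $1-C/d$ this ball satisfies
$$\sigma_{\mathcal C}^2=\Big(1+O\big(\sqrt{(\log d)/p}\big)\Big)\,\lambda\max_jK_{jj}.$$

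The second term in (14) cannot be dropped. Take $A=I_r$, $\mathcal C=\mathcal B$ and $q=m/r$. The left-hand side equals $\max(q,1-q)$, whereas the first term has order $\sqrt{q(1-q)}$.

## Fluctuations along fixed directions

We now show that $p$ is the exact effective sample size. This requires more precise information on $M^{-1}$.

**Lemma 7.** *For diagonal $Q$,*
$$\|\gamma-1\|_{L_2}\lesssim\frac1p,\qquad|\mathbb EZ_{ii}|\lesssim\frac1p,\qquad\|p\operatorname{tr}M^{-2}-1\|_{L_2}\lesssim\frac1{\sqrt p}.$$

*Proof.* Here $O(a)$ denotes a variable with $L_2$ norm at most $Ca$. Products are handled by Hölder's inequality and the higher moments in Lemmas 2 and 3.

Let $W_i=\gamma_i-\operatorname{tr}M_i^{-1}$. It is centered given the rows other than $g_i$, and $W_i=O(p^{-1/2})$. By (4), (8) and Lemma 3,
$$Z_{ii}=\gamma-1+W_i+O(1/p).\tag{15}$$
For $j\ne i$, define $W_i^{(j)}$ like $W_i$, with $M_{\{i,j\}}$ in place of $M_i$. The two inverses differ by a rank-one matrix that is independent of $g_i$ and has norm at most $\|M_{\{i,j\}}^{-1}\|$. So $W_i-W_i^{(j)}=O(1/p)$. Conditional centering gives
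$$|\mathbb EW_iW_j|=\big|\mathbb E(W_i-W_i^{(j)})(W_j-W_j^{(i)})\big|\lesssim p^{-2}.$$
As $\sum_i\pi_i^2\le1/p$, we get $\sum_i\pi_iW_i=O(1/p)$. Averaging (15) with the weights $\pi_i$ and using (9) proves the first claim. Taking expectations in (15) proves the second.

By the Sherman–Morrison formula,
$$\gamma=\sum_ih_i\|M^{-1}g_i\|^2=\sum_i\pi_i\,\omega_i^{-2}\,p\,g_i^\top M_i^{-2}g_i.$$
We have $\|M_i^{-2}\|_F^2\le\|M_i^{-1}\|^3\operatorname{tr}M_i^{-1}$. So (1), (8) and Lemma 2 give $p\,g_i^\top M_i^{-2}g_i=p\operatorname{tr}M^{-2}+O(p^{-1/2})$. Finally, $\omega_i^{-2}=1+O(p^{-1/2})$, and $p\operatorname{tr}M^{-2}\le p\|M^{-1}\|\gamma$ has bounded moments. The third claim follows. $\square$

Changing the sign of a row of $G$ shows that $\mathbb EZ$ is diagonal. Hence
$$\|\mathbb EZ\|\lesssim1/p.\tag{16}$$

Let $\mathrm{GOE}_k$ denote a symmetric $k\times k$ matrix whose entries on and above the diagonal are independent centered Gaussians, with variance $2$ on the diagonal and $1$ off it. Fix $k$, and consider any sequence of problems with $p\to\infty$, each equipped with orthonormal vectors $b_1,\dots,b_k$. We claim that
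$$\big(\sqrt p\;b_i^\top Zb_j\big)_{i,j\le k}\ \xrightarrow{\ d\ }\ \mathrm{GOE}_k.\tag{17}$$

Take $Q'$ from (13). Since $Z'-Z=Z(Q-Q')Z'$, Lemma 6 gives $b_i^\top(Z'-Z)b_j=O_{\mathbb P}(1/p)$. The proposed limit is orthogonally invariant. We may therefore assume that $Q$ is diagonal and that the $b_i$ are the coordinate vectors of a set $J$.

Let $\mu_a$ be the eigenvalues of $M_J^{-1}$. By (8) and Lemmas 2 and 7,
$$\sum_a\mu_a=1+O_{\mathbb P}(1/p),\qquad p\sum_a\mu_a^2\xrightarrow{\ \mathbb P\ }1,\qquad\max_a\mu_a=O_{\mathbb P}(1/p).$$
Conditionally on $M_J$, we can write $\Gamma_J=\sum_a\mu_a\xi_a\xi_a^\top$ with independent $\xi_a\sim\mathcal N(0,I_k)$. Lyapunov's central limit theorem gives $\sqrt p\,(\Gamma_J-I)\xrightarrow{d}\mathrm{GOE}_k$. By (4), $Z_{JJ}=\Gamma_J-I+O_{\mathbb P}(1/p)$, which proves (17).

Now let $k$ tend to infinity as well, at any rate. Fix $t>0$, and set $Y_j=\min\{p(b_1^\top Zb_j)^2,t\}$ for $2\le j\le k$. Since (17) holds along every sequence of triples, $\mathbb EY_j\to\mathbb E\min(\chi_1^2,t)$ and $\mathrm{Cov}(Y_i,Y_j)\to0$, uniformly in $i\ne j$. So the average of the $Y_j$ converges in probability to $\mathbb E\min(\chi_1^2,t)$. The norm of a matrix is at least the norm of its first row. Letting $t$ grow, we obtain, for each $\delta>0$,
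$$\mathbb P\Big(\big\|(b_i^\top Zb_j)_{i,j\le k}\big\|\ge(1-\delta)\sqrt{k/p}\Big)\to1.\tag{18}$$
Through (6), the statements (16)–(18) become our second result.

**Theorem 2.** *(i) If $p\ge p_0$, then for every $x$,*
$$\big|\,\mathbb E\|f(A,S)x\|^2-\|x\|_\lambda^2\big|\lesssim\lambda\|Kx\|^2/p.$$

*(ii) Fix $k$. Along any sequence of problems with $p\to\infty$, and for any $x_1,\dots,x_k$ such that $Kx_1,\dots,Kx_k$ are orthonormal,*
$$\frac{\sqrt p}{\lambda}\Big(\langle f(A,S)x_i,f(A,S)x_j\rangle-\lambda x_i^\top Kx_j\Big)_{i,j\le k}\ \xrightarrow{\ d\ }\ \mathrm{GOE}_k.$$

*(iii) Along any sequence with $p\to\infty$, let $L$ be a subspace of the row space of $A$ of dimension $k\to\infty$. For each $\delta>0$, with probability tending to one,*
$$\sup_{x\in L,\ \|Kx\|=1}\Big|\,\|f(A,S)x\|^2-\|x\|_\lambda^2\Big|\ge(1-\delta)\,\lambda\sqrt{k/p}.$$

For $k\le p$, Theorem 1 bounds the supremum in (iii) by $C\lambda\sqrt{k/p}$. Its order is thus exact for every such subspace, whatever the spectrum. If $\sigma_k^2\ge\lambda$, then $\|Kx\|^2\ge x^\top Kx/2$ on the span of the top $k$ right singular vectors. On that subspace, a relative error $\varepsilon$ therefore requires $p\gtrsim k/\varepsilon^2$, asymptotically. We do not prove a matching lower bound for general sets $\mathcal C$.

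Part (i) improves the bound of [4] for Gaussian sketches. Suppose that the stable rank $r_s$ of $A$ exceeds $m$ by a fixed factor. Then $\|K\|\le m/r_s$ and $p\asymp m$. For large $m$, the relative error is thus $O(1/r_s)$, against $O(1/\sqrt{r_s})$ in [4]. Part (i) also applies when $m>r_s$.

Finally, a lower bound on $p$ is unavoidable. For any value of $p$, identity (3) gives
$$\sum_{i,j}\theta_i\theta_jZ_{ij}^2=p+\sum_i\theta_i(1-2q_i)Z_{ii}.$$
If every entry of $Z$ has $L_2$ norm at most $\varepsilon\le1/2$, it follows that $p\ge1/(2\varepsilon^2)$.
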